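\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{natbib}
\usepackage[left=2.80cm,right=2.80cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zs}{\mathscr{Z}}
\newcommand{\Es}{\mathscr{E}}
\newcommand{\Ns}{\mathscr{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Identifying the cure model with a linear hazard]{How many covariate values identify the cure model with a linear hazard?}
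\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mixture cure model in which the susceptible individuals follow Aalen's linear hazard model, with $q$ unknown regression functions. Follow-up may be arbitrarily short, and the probability of cure may depend on the covariates in any way. We ask how many distinct covariate values are needed to identify every parameter for which the hazard depends on the covariates. The answer is $2q$: a generic design with $2q$ points has this property, and no smaller design has it. For the property to hold for all designs in general position, the sharp number is $3q-2$. Neither number decreases if the cure probability is known to be logistic. In particular, any four levels of a single covariate suffice, while with three levels even the sign of its effect can be undetermined. The upper bounds come from one geometric fact, proved with a valuation on the field generated by the survival functions: identification can fail only if the design lies on three hyperplanes that belong to a pencil or of which two are parallel. On every other finite design, a minimum distance estimator of the cure probabilities and the cumulative regression functions is asymptotically normal at rate $\sqrt n$.
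\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A mixture cure model divides a population into susceptible individuals, who sooner or later experience an event, and cured individuals, who never do. If $\pi$ is the probability of being susceptible (the \emph{incidence}) and $\alpha$ is the hazard rate of the susceptible (the \emph{latency}), the probability of an event by time $t$ is
\[
F(t)=\pi\Big\{1-\exp\Big(-\int_0^t\alpha(s)\,\dd s\Big)\Big\}.
\]
The literature is surveyed by \citet{amico2018}. When a study ends at time $\tau$, every $\pi\in(F(\tau),1]$ fits the data equally well. The usual remedy is to assume sufficient follow-up, meaning that the study outlasts all the susceptible \citep{maller1996,patilea2020}. Another is to rely on a regression structure.

\citet{stoltenberg2020} proposed to combine a logistic incidence with the linear hazard model of \citet{aalen1980}. In that model a susceptible individual with covariate vector $z=(1,z_1,\ldots,z_{q-1})'$ has hazard $z'\beta(t)$, where $\beta_0,\ldots,\beta_{q-1}$ are unknown functions. Hence
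\begin{equation}
F_z(t)=\pi_z\{1-\exp(-z'B(t))\},\qquad B(t)=\int_0^t\beta(s)\,\dd s.
\label{eq:model}
\end{equation}
He works with bounded hazards on a finite interval, so follow-up is insufficient at every covariate value. Anything learned about the cured fraction must then come from comparing covariate values. This raises a question of design: how many values are needed, and where may they lie? With no cured fraction, any $q$ linearly independent values will do.

In this paper we answer the question with $\pi_z$ left unrestricted. Call a design \emph{identifying} if it determines $(\pi,B)$ whenever $B_1,\ldots,B_{q-1}$ are not all identically zero, a proviso that cannot be avoided. We show that the smallest identifying designs have exactly $2q$ points, and that almost every design of this size is identifying. All designs in general position with $3q-2$ points are identifying, and some with $3q-3$ points are not. These numbers do not depend on $\tau$, and they are the same for a logistic incidence.

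Identifiability of cure models was studied by \citet{li2001} and \citet{hanin2014}, with emphasis on proportional hazards. The idea that a hazard regression model can reveal probability mass beyond the observation window also appears in work on truncated data, see \citet{finkelstein1993}. Under proportional hazards there is one unknown function of time. In \eqref{eq:model} there are $q$, and $B$ may trace any smooth curve that keeps the hazards positive. The closest results we know for additive hazards are parametric. The uniqueness lemma of \citet[Lemma~3.1]{stoltenberg2020} concerns coefficients that are constant on the cells of a fixed time grid. \citet[Theorem~1]{sanyal2026} identify a latent class additive hazards model with piecewise constant baselines, time-constant effects and logistic class probabilities, when the covariate support contains an open set or enough points on parallel lines. General bounds on the number of experiments, such as that of \citet{sontag2002}, need a parameter of fixed finite dimension. Here the parameter includes $q$ functions, and each new design point brings a new unknown $\pi_z$.

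The paper is organised as follows. Section~\ref{sec:setting} gives the assumptions and takes a first look at a single covariate. Section~\ref{sec:three} proves that a design that is not identifying lies on three hyperplanes in special position. In Section~\ref{sec:counting} we derive the two sharp numbers and treat factorial designs. Section~\ref{sec:large} contains an estimator and its limiting distribution. Two algebraic lemmas are proved in the appendices.

\section{The model on a finite interval}\label{sec:setting}

\subsection{Assumptions and notation}
Let $q\ge2$ and $d=q-1$. The \emph{design} $\Zs\subset\{1\}\times\real^d$ is the set of values of the covariate vector $Z$, and we always assume that it spans $\real^q$. We observe $Z$, $T=T^*\wedge C$ and $\delta=I\{T^*\le C\}$, where $P(T^*\le t\mid Z=z)=F_z(t)$ is given by \eqref{eq:model}.

\begin{assumption}\label{as:par}
The function $\beta$ is continuously differentiable on $[0,\tau]$. For all $z\in\Zs$ and $t\in[0,\tau]$ we have $z'\beta(t)>0$ and $0<\pi_z\le1$.
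\end{assumption}

\begin{assumption}\label{as:cens}
The censoring time $C\le\tau$ is independent of $T^*$ given $Z$, and $P(C>t\mid Z)>0$ for every $t<\tau$.
\end{assumption}

A \emph{parameter} is a pair $\varphi=(\pi,B)$ satisfying Assumption~\ref{as:par}. Nothing is assumed about the latency after $\tau$. By Assumption~\ref{as:cens}, the law of the data determines the functions $F_z$ on $[0,\tau]$, and it depends on $\varphi$ only through them. Two parameters are \emph{equivalent} if they give the same functions $F_z$, and $\varphi$ is \emph{identified} if it is equivalent to no other parameter.

We call $\varphi$ \emph{null} if $B_1\equiv\cdots\equiv B_d\equiv0$. A null parameter is never identified, because we can multiply $\pi$ by a constant slightly below one and divide $1-e^{-B_0}$ by the same constant. The design is \emph{identifying} if every non-null parameter is identified.

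Let $L$ be the $q$-dimensional space of functions $z\mapsto z'b$ on $\Zs$. We regard its elements also as affine functions on $\real^d$. Products, quotients and exponentials of functions on $\Zs$ are taken pointwise. Write
\[
A_z(t)=z'B(t),\qquad \alpha_z(t)=z'\beta(t),\qquad S_z(t)=\exp\{-A_z(t)\},
\]
so that $A(t)$ and $\alpha(t)$ belong to $L$. A dot denotes a time derivative, and a tilde marks the quantities belonging to a second parameter $\wt\varphi$. Equivalent parameters satisfy
\begin{equation}
\pi(1-S)=\wt\pi(1-\wt S),\qquad\text{and hence}\qquad \pi S\alpha=\wt\pi\wt S\wt\alpha .
\label{eq:equiv}
\end{equation}
If $\alpha_z(t)=\wt\alpha_z(t)$ for a single $t$, these two equations give $\pi_z=\wt\pi_z$, and then $A_z\equiv\wt A_z$. To prove $\varphi=\wt\varphi$ it is therefore enough to find one time at which the hazards agree.

\subsection{A single covariate}\label{sec:single}
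Smoothness, bounded covariates and a design of full rank do not give identification, even when the incidence is logistic and the design is not saturated.

\begin{example}\label{ex:three}
Let $q=2$, and index the design by $z_1\in\{-1,0,1\}$. Take $\pi_{z_1}=1/\{1+\exp(-\gamma_0-\gamma_1z_1)\}$ with $\gamma_1<0$, and set
\[
\kappa=\frac{\pi_{-1}+\pi_1}{\pi_{-1}-\pi_1}>1,\qquad B_0(t)=\log(\cosh t+\kappa\sinh t),\qquad B_1(t)=t.
\]
Then $\beta_0>1$, so the three hazards are positive. Moreover,
\[
F_{\pm1}(t)=\frac{\pi_{\pm1}(\kappa\pm1)\sinh t}{\cosh t+\kappa\sinh t},
\]
and these two functions are equal. Replacing $(\gamma_1,B_1)$ by $(-\gamma_1,-B_1)$ interchanges them and leaves $F_0$ alone. The data cannot tell whether the covariate raises or lowers the chance of cure.
\end{example}

To see why the number three appears, take the logarithmic derivative of the second equation in \eqref{eq:equiv}. This gives $\dot\alpha/\alpha-\alpha=\dot{\wt\alpha}/\wt\alpha-\wt\alpha$, that is,
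\begin{equation}
\alpha\wt\alpha(\alpha-\wt\alpha)+\alpha\dot{\wt\alpha}-\dot\alpha\wt\alpha=0\qquad\text{on }\Zs .
\label{eq:cubic}
\end{equation}
For each $t$ the left side is a polynomial of degree at most three in the covariates. With one covariate it has at most three zeros, unless it vanishes identically.

This step has a counterpart in number theory. The first equation in \eqref{eq:equiv} is a unit equation $x_1+x_2=1$ in the functions $S_z$ and $\wt S_z$, and \eqref{eq:cubic} is its Wronskian. Building on \citet{bombieri2001} and on work of Zannier, \citet{evertse2004} use such cubics to bound the number of non-constant solutions in a group of rank $r$ of a function field by $3^r$. To obtain bounds that are linear in $q$ we need to know the shape of the design, and this is the subject of the next section.

\section{Three hyperplanes}\label{sec:three}
Call the design \emph{thin} if there are non-zero $f_1,f_2,f_3\in L$ with $f_1f_2f_3=0$ on $\Zs$ and
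\begin{equation}
f_1-f_2=f_3,\qquad\text{or}\qquad f_1-f_2\ \text{is constant}.
\label{eq:thin}
\end{equation}
A thin design is thus covered by at most three hyperplanes that belong to a pencil, or of which two are parallel. For $d=1$, thin means at most three points. Six points in the plane, no three of them collinear, are thin exactly when they can be paired so that the three connecting lines are concurrent or two of them are parallel. A design with an interior point is never thin.

The plan is to continue two equivalent parameters algebraically to a place where some survival functions have zeros or poles. The orders of these are affine functions of $z$, and they will supply $f_1$ and $f_2$. Comparing the orders of functions and of their logarithmic derivatives is a classical device, see \citet{ax1971} and \citet{mason1984}. Since our functions need not be algebraic, or even analytic, we first have to construct the place.

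\subsection{Orders of vanishing}
Order $\QQ^r$ lexicographically. The Hahn field $\HH$ consists of the formal series $f=\sum_{\nu\in\QQ^r}c_\nu x^\nu$ with complex coefficients and well-ordered support. For $f\neq0$, let $v(f)$ be the least exponent in the support. Then $v(fg)=v(f)+v(g)$, and $v(f+g)=\min\{v(f),v(g)\}$ when $v(f)\ne v(g)$. For a subspace $\Lambda\subset\real^N$ and a field $K\supset\CC$, let $\Lambda_K$ be the set of vectors in $K^N$ that satisfy the real linear equations defining $\Lambda$. All intervals below have positive length.

\begin{lemma}\label{lem:val}
Let $y=(y_1,\ldots,y_N)$ be positive, continuously differentiable functions on an interval, with $\dot y(t)/y(t)\in\Lambda\setminus\{0\}$ for every $t$. On a suitable subinterval, the ring of functions $\CC[y_1,\ldots,y_N]$ is an integral domain. Let $K$ be its field of fractions, and let $\mathscr P$ be any set of non-zero elements generating $K$ over $\CC$. Then there are a $\CC$-linear embedding of fields $K\subset\HH$, an additive map $\lambda\colon\QQ^r\to\real$, and a derivation $D$ of $K$ vanishing on $\CC$, such that $\chi=\lambda\circ v$ satisfies
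\begin{enumerate}
\item[(i)] $Dy/y\in\Lambda_K$ and $(\chi(y_1),\ldots,\chi(y_N))\in\Lambda$;
\item[(ii)] $\chi(p)=1$ for some $p\in\mathscr P$;
\item[(iii)] if $f\in K\setminus\{0\}$ and $\chi(f)\ne0$, then $Df\neq0$ and $v(Df/f)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:val}.
\end{proof}

Note that $\chi(fg)=\chi(f)+\chi(g)$, and that $\chi$ vanishes on non-zero constants. The next lemma is the source of the parallel hyperplanes.

\begin{lemma}\label{lem:parallel}
Let $\Zs$ be finite, and let $K$ and $\chi$ be as in Lemma~\ref{lem:val}. Suppose that $\ell\in L$ is non-constant, that $b\in L_K$ is non-zero, and that $\chi(b_z)=\ell_z$ whenever $b_z\neq0$ and $\ell_z\ne0$. Then $\Zs$ is thin.
\end{lemma}
\begin{proof}
Let $\nu$ be the least of the $v(b_z)$ with $b_z\neq0$. The coefficients of $x^\nu$ in the $b_z$ form a non-zero vector in $L_\CC$. Its real or its imaginary part is a non-zero $g\in L$. If $g_z\ell_z\ne0$, then $v(b_z)=\nu$, and so $\ell_z=\lambda(\nu)$. Thus $\ell\{\ell-\lambda(\nu)\}g=0$ on $\Zs$.
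\end{proof}

\subsection{Identification}
The theorem uses only the shape of the event time densities on a window. It therefore applies also to samples truncated to that window.

\begin{theorem}\label{thm:main}
Suppose that $\Zs$ is not thin. Let $\varphi$ be a parameter, and let $I\subset[0,\tau]$ be an interval on which $(\beta_1,\ldots,\beta_d)$ is not identically zero. If, for every $z\in\Zs$, the densities $\alpha_zS_z$ and $\wt\alpha_z\wt S_z$ are proportional on $I$, then $\wt\beta=\beta$ on $I$. In particular, a parameter is identified if and only if it is non-null.
\end{theorem}

\begin{proof}
The last claim follows from the first and the observation after \eqref{eq:equiv}. The polynomials of degree at most three form a finite-dimensional space, so there is a finite subset of $\Zs$ on which the same such polynomials vanish as on $\Zs$. This subset spans $\real^q$ and is not thin. We may therefore take $\Zs$ to be finite.

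Integrating the proportionality gives
\begin{equation}
\wt S_z(t)=c_z+\rho_zS_z(t),\qquad t\in I,\ z\in\Zs,
\label{eq:unit}
\end{equation}
with constants $c_z$ and $\rho_z>0$. If $c=0$, then $\wt\alpha=\alpha$ on $I$ and we are done. We assume that $c_{z_0}\neq0$ for some $z_0\in\Zs$, and show that $\Zs$ is thin.

Shrink $I$ so that $\alpha(t)$ is a non-constant element of $L$ for every $t\in I$. Apply Lemma~\ref{lem:val} to $y=(S,\wt S)$ and $\Lambda=L\times L$. We claim that the ratios $S_z/S_{z_0}$ and $\wt S_z/\wt S_{z_0}$ generate $K$. Choose $z$ such that $p=S_z/S_{z_0}$ is not constant in time on the subinterval, and put $\wt p=\wt S_z/\wt S_{z_0}$. By \eqref{eq:unit},
\[
(\rho_zp-\rho_{z_0}\wt p)\,S_{z_0}=c_{z_0}\wt p-c_z .
\]
If the bracket were zero, then $\wt p$ would be constant, and so would $p$. Hence $S_{z_0}$ is a rational function of $p$ and $\wt p$, and the claim follows.

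Let $\mathscr P$ be the set of these ratios, and define
\[
\ell_z=\chi(S_z),\qquad \wt\ell_z=\chi(\wt S_z),\qquad a=DS/S,\qquad \wt a=D\wt S/\wt S .
\]
By (i), $\ell,\wt\ell\in L$ and $a,\wt a\in L_K$. By (ii), $\ell$ and $\wt\ell$ are not both constant. By (iii), $a_z\neq0$ and $\chi(a_z)=0$ whenever $\ell_z\ne0$, and likewise for $\wt a$ and $\wt\ell$.

If $v(S_z)\ne v(\wt S_z)$, then \eqref{eq:unit} shows that $c_z\neq0$ and that the smaller of the two valuations is zero. Consequently
\[
\ell\,\wt\ell\,(\ell-\wt\ell)=0\qquad\text{on }\Zs .
\]
This shows that $\Zs$ is thin, unless one of the three factors is the zero element of $L$. For those cases we apply $D$ to \eqref{eq:unit}, which gives
\begin{equation}
\wt a=\rho\,aS/\wt S,\qquad a-\wt a=c\,a/\wt S .
\label{eq:Dunit}
\end{equation}

Suppose that $\wt\ell=0$. Then $\ell$ is non-constant. Wherever $\ell_z\ne0$, the first equation gives $\wt a_z\neq0$ and $\chi(\wt a_z)=\ell_z$. Lemma~\ref{lem:parallel} applies with $b=\wt a$. If instead $\ell=0$, the lemma applies in the same way to $\wt\ell$ and $b=a$.

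Suppose finally that $\ell=\wt\ell$, so that again $\ell$ is non-constant, and put $b=a-\wt a$. By the second equation, $\chi(b_z)=-\ell_z$ whenever $b_z$ and $\ell_z$ are non-zero. If $b\neq0$, Lemma~\ref{lem:parallel} applies to $-\ell$ and $b$. If $b=0$, then $ca=0$, and hence $c\ell=0$. Ordinary differentiation of \eqref{eq:unit} at some $t\in I$ shows that
\[
g=\alpha(t)-\wt\alpha(t)=c\,\alpha(t)/\wt S(t)
\]
is an element of $L$ with the same zeros as $c$. So $g\ne0$ and $\ell g=0$, and $\Zs$ is thin with $f_1=f_2=\ell$ and $f_3=g$.
\end{proof}

\begin{remark}
If $Z$ is not discrete, the data determine $F_z$ only for almost all $z$. A set of probability one is dense in the support, and the closure of a thin set is thin. It is therefore enough that the support of $Z$ is not thin.

The incidence may also depend on a second covariate vector $X$, as in \citet{stoltenberg2020}, with Assumption~\ref{as:cens} holding given $(X,Z)$. Averaging $F(t\mid X,Z)$ over $X$ given $Z$ returns us to \eqref{eq:model}. A non-null $B$ is then identified, and so is $\pi(X,Z)=F(\tau\mid X,Z)/\{1-e^{-Z'B(\tau)}\}$.
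\end{remark}

\subsection{An infinitesimal version}
Estimation at rate $\sqrt n$ requires that $\pi$ cannot be moved even to first order. If $F$ is held fixed and $\pi$ is replaced by $\pi(1-\eps h)$, the derivative of $A=-\log(1-F/\pi)$ at $\eps=0$ is $h(e^A-1)$.

\begin{prop}\label{prop:inf}
Let $\Zs$ be finite and not thin, and let $\varphi$ and $I$ be as in Theorem~\ref{thm:main}. If $h\in\real^{\Zs}$ satisfies $h\{e^{A(t)}-1\}\in L$ for all $t\in I$, then $h=0$.
\end{prop}
\begin{proof}
Suppose that $h\ne0$. Shrink $I$ so that $\alpha(t)$ is non-constant for every $t\in I$, and fix $z_0\in\Zs$. Put $y=e^A$ if $h\notin L$, and $y=\exp(A-A_{z_0})$ if $h\in L$. In the second case $he^{A}\in L$. So in both cases $h(y-1)\in L$ and $\dot y/y\in L\setminus\{0\}$ throughout $I$.

Apply Lemma~\ref{lem:val} with $\Lambda=L$. The ratios $y_z/y_{z_0}$ generate $K$. This is clear if $h\in L$, for then $y_{z_0}=1$. Otherwise take $u\perp L$ with $\sum_zu_zh_z\neq0$, and use
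\[
y_{z_0}\sum_z u_zh_z\,y_z/y_{z_0}=\sum_zu_zh_z .
\]
With $\mathscr P$ the set of these ratios, $\ell=\chi(y)$ is a non-constant element of $L$. Since $h(y-1)\in L_K$, we also have $b=h\,Dy\in L_K$. By (iii), $\chi(b_z)=\ell_z$ whenever $b_z$ and $\ell_z$ are non-zero. If $b\neq0$, the design is thin by Lemma~\ref{lem:parallel}. If $b=0$, then $h\ell=0$. Differentiating the hypothesis shows that $g=h\alpha(t)e^{A(t)}$ is a non-zero element of $L$. As $\ell g=0$, the design is again thin.
\end{proof}

\section{Counting design points}\label{sec:counting}

\subsection{Constructing equivalent parameters}
In this section $\Zs$ has $m<\infty$ points. For $\Es\subset\Zs$, let $\real^{\Es}$ be the space of functions that vanish outside $\Es$, and put $W=L\cap\real^{\Es}$. We look for equivalent parameters that differ only on $\Es$. It is easy to see that the unknowns outnumber the equations when $m<2q$. The difficulty is to find a solution in which all the hazards are positive.

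\begin{lemma}\label{lem:curve}
Let $h\in\real^{\Es}$ satisfy $|h|<1$ and $W+hL=\real^{\Es}$, and suppose that $ha\in W$ for some strictly positive $a\in L$. Then there are equivalent parameters with analytic regression functions and incidences $\pi=(1+h)/2$ and $\wt\pi=1/2$, for which $\alpha(0)$ and $\wt\alpha(0)$ are positive multiples of $a$ and $(1+h)a$.
\end{lemma}
\begin{proof}
Define $\Phi\colon L\times W\to\real^{\Es}$ by
\[
\Phi(u,w)=1-e^{-u-w}-(1+h)(1-e^{-u}).
\]
It vanishes at the origin, where its derivative is the surjection $(u,w)\mapsto w-hu$. By the implicit function theorem, its zero set is an analytic manifold near the origin, and $(a,ha)$ is a tangent vector. Take an analytic curve $(u(s),w(s))$ in the zero set that leaves the origin with this velocity. For small $\eta>0$, the functions $A(t)=u(\eta t)$ and $\wt A(t)=u(\eta t)+w(\eta t)$ have strictly positive derivatives on $[0,\tau]$, and they satisfy \eqref{eq:equiv}.
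\end{proof}

\begin{lemma}\label{lem:sum}
If $m\le2q-1$, there are a non-empty set $\Es\subset\Zs$, a strictly positive and non-constant $a\in L$, and a non-zero $w\in W$, such that $aW+wL=\real^{\Es}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

\subsection{The sharp numbers}
A statement holds for a \emph{generic} design with $m$ points if it holds outside the zero set of some non-zero polynomial in the $md$ coordinates of the points. A design is in \emph{general position} if any $q$ of its points are linearly independent.

\begin{theorem}\label{thm:count}
For every $q\ge2$ and $\tau>0$, the following hold.
\begin{enumerate}
\item[(i)] No design with at most $2q-1$ points is identifying.
\item[(ii)] For each $m\ge2q$, a generic design with $m$ points is not thin, and is therefore identifying.
\item[(iii)] Every design in general position with at least $3q-2$ points is identifying. Some design in general position with $3q-3$ points is not.
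\item[(iv)] Suppose that only the incidences $\pi_z=1/(1+e^{-z'\gamma})$ are allowed. A generic design with $q\le m\le2q-1$ points still fails to be identifying, and so does the design with $3q-3$ points in {\rm(iii)}.
\end{enumerate}
In particular, a design for a single covariate is identifying if and only if it has at least four levels.
\end{theorem}

\begin{proof}
(i) Take $\Es$, $a$ and $w$ from Lemma~\ref{lem:sum}, and put $h=\eps w/a$ with $\eps>0$ small. Then $W+hL=a^{-1}(aW+wL)=\real^{\Es}$ and $ha\in W$. Lemma~\ref{lem:curve} gives two equivalent parameters. They differ because $h\ne0$, and the first is non-null because $a$ is non-constant.

(ii) In the first case of \eqref{eq:thin} we may scale $(f_1,f_2)$ to lie on the unit sphere of $\real^{2q}$. In the second we may scale $(f_1,f_1-f_2)$ and $f_3$ to lie on the unit spheres of $\real^{q+1}$ and $\real^q$. Either way, the triples form a semialgebraic family of dimension $2q-1$. Given the triple, each design point is confined to a set of dimension at most $d-1$. The thin designs thus lie in a semialgebraic subset of $\real^{md}$ of dimension at most
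\[
2q-1+m(d-1)<md .
\]
Such a set is contained in the zero set of a non-zero polynomial. Now apply Theorem~\ref{thm:main}.

(iii) In general position a hyperplane contains at most $q-1$ design points, so a thin design has at most $3q-3$. For the converse, put $q-1$ points on each of the hyperplanes $z_1=-1,0,1$. No $q$ of these points share the same $z_1$, so their determinant is a non-zero polynomial in the remaining coordinates. A generic choice of those coordinates therefore gives general position. Use Example~\ref{ex:three}, with all other coefficients equal to zero.

(iv) The example just given is logistic. For the other claim, let $w\in L$ be the function $z_1+\cdots+z_d$. The condition $L+wL=\real^{\Zs}$ says that a matrix whose entries are polynomials in the design has rank $m$. It holds for the points $0,e_1,\ldots,e_d,-e_1,\ldots,-e_{m-q}$ of $\real^d$, where the $e_l$ are the unit vectors. Indeed, $wz_l=z_l^2$ on these points, and the functions $1$, $z_l$ and $z_l^2$ span $\real^{\Zs}$. Hence the condition holds for a generic design.

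For such a design take $\Es=\Zs$ and $h=\tanh(\eps w/2)$. The incidences $(1+h)/2=1/(1+e^{-\eps w})$ and $1/2$ are both logistic. As $\eps\to0$, the linear maps
\[
L\times L\to\real^{\Zs},\qquad (u_1,u_2)\mapsto u_2-(2h/\eps)u_1,
\]
converge to the surjection $(u_1,u_2)\mapsto u_2-wu_1$, whose kernel contains $(1,w)$. For small $\eps$ they are therefore surjective, and their kernels contain vectors close to $(1,w)$. This gives $L+hL=\real^{\Zs}$ and a strictly positive $a\in L$ with $ha\in L$, so Lemma~\ref{lem:curve} applies. Since $h$ is non-constant, the two parameters differ and at least one of them is non-null.
\end{proof}

\subsection{Factorial designs}
A design with a binary covariate is thin. It is not identifying either, as one sees by letting the model depend on that covariate alone. For complete factorial designs, identification is restored once enough covariates act at the same time.

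\begin{prop}\label{prop:factorial}
Let $\Zs=\{1\}\times G_1\times\cdots\times G_d$, where $G_l\subset\real$ has $n_l\ge2$ elements. A parameter is identified if, for some $t\in[0,\tau]$,
\[
\sum_{l\ge1\,:\,\beta_l(t)\ne0}(n_l-1)\ge4 .
\]
In particular, four binary covariates with non-zero effects at a common time suffice. Three do not.
\end{prop}
\begin{proof}
We use the following fact, which is seen by taking divided differences \citep[compare][]{alon1999}. If a polynomial of degree at most $k$ vanishes on a grid, then so do those of its partial derivatives of order $k$ in which each $z_l$ occurs at most $n_l-1$ times.

Choose indices $l_1,\ldots,l_4\geq1$, with each $l$ used at most $n_l-1$ times, and an interval on which none of the $\beta_{l_i}$ has a zero. Fix all other covariates at arbitrary levels. Let $\wt\varphi$ be equivalent to $\varphi$, and put $r_i=\wt\beta_{l_i}/\beta_{l_i}$. For distinct $i,j,k$, differentiate the polynomial in \eqref{eq:cubic} with respect to $z_{l_i}$, $z_{l_j}$ and $z_{l_k}$. After division by $2\beta_{l_i}\beta_{l_j}\beta_{l_k}$ we get
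\[
r_k(1-r_i-r_j)+(r_i+r_j-r_ir_j)=0 .
\]
If the first bracket were zero, we would have $r_i+r_j=r_ir_j=1$, which has no real solution. So $r_i$ and $r_j$ determine the other two ratios, and these are equal. It follows that all four have a common value $r$, with $3r(1-r)=0$. By continuity, $r$ is identically $0$ or identically $1$ on the interval.

Thus $\wt\alpha=r\alpha+c(t)$ on the subgrid, with $c(t)$ free of the covariates. The polynomial in \eqref{eq:cubic} is now $\pm c\alpha^2$ plus an affine function. Differentiating with respect to $z_{l_1}$ and $z_{l_2}$ gives $c=0$. Since $\wt\alpha>0$, we must have $r=1$ and $\wt\alpha=\alpha$. The fixed levels were arbitrary, so $\wt\varphi=\varphi$.

For the last claim, let $z_1,z_2,z_3\in\{0,1\}$. Use Example~\ref{ex:three} with the covariate $z_1-z_2$ in each of the strata $z_3=0$ and $z_3=1$, with different values $\kappa_0$ and $\kappa_1$ of $\kappa$. The hazards are affine in $(z_1,z_2,z_3)$, and their slopes at $t=0$ are $1$, $-1$ and $\kappa_1-\kappa_0$.
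\end{proof}

\section{Large-sample results}\label{sec:large}
Suppose that we have $n$ independent copies of $(T,\delta,Z)$, that $\Zs$ is finite, and that $p_z=P(Z=z)>0$ for all $z\in\Zs$. A superscript $\circ$ marks true values. Fix $0<t_1<t_2<\tau$, and let $\wh F_z$ be the Kaplan--Meier estimator of $F_z$ from the individuals with $Z=z$. Then $\sqrt n(\wh F-F^\circ)\Rightarrow\mathscr G$ in the supremum norm on $[0,t_2]$ \citep[Section~IV.3]{andersen1993}. The $\mathscr G_z$ are independent, continuous, mean zero Gaussian processes with covariances
\[
\frac{\{1-F^\circ_z(s)\}\{1-F^\circ_z(t)\}}{p_z}\int_0^{s\wedge t}\frac{\dd F_z^\circ(u)}{\{1-F_z^\circ(u)\}^2P(C\ge u\mid Z=z)} .
\]

We estimate $\pi$ by making the implied cumulative hazards as nearly linear in $z$ as possible. Let $\mathbf Z$ be the matrix with rows $z'$, $z\in\Zs$. Put $\mathbf Z^+=(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'$, and let $Q$ be the orthogonal projection of $\real^{\Zs}$ onto $L^\perp$. Define $\wh\pi$ as a minimiser of
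\[
M_n(\pi)=\int_0^{t_1}\norm{Q\log\{1-\wh F(t)/\pi\}}^2\,\dd t\qquad\text{subject to}\quad \wh F_z(t_2)\le\pi_z\le1,\ z\in\Zs,
\]
and set $\wh A=-\log(1-\wh F/\wh\pi)$ and $\wh B=\mathbf Z^+\wh A$. These are well defined on $[0,t_1]$ when $\wh F_z(t_1)<\wh F_z(t_2)$ for all $z$, an event whose probability tends to one. Introduce
\[
R(t)={\rm diag}\Big(\frac{e^{A^\circ(t)}-1}{\pi^\circ}\Big),\qquad J=\int_0^{t_1}R(t)QR(t)\,\dd t,\qquad \mathscr V(t)=\frac{e^{A^\circ(t)}\mathscr G(t)}{\pi^\circ}.
\]

\begin{theorem}\label{thm:clt}
Suppose that $\Zs$ is not thin, that all $\pi_z^\circ<1$, and that $(\beta_1^\circ,\ldots,\beta_d^\circ)$ is not identically zero on $[0,t_1]$. Then $J$ is positive definite. Jointly, and in the supremum norm on $[0,t_1]$,
\[
\sqrt n(\wh\pi-\pi^\circ)\Rightarrow\xi=J^{-1}\int_0^{t_1}R(t)Q\mathscr V(t)\,\dd t,\qquad
\sqrt n(\wh B-B^\circ)\Rightarrow\mathbf Z^+(\mathscr V-R\xi).
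\]
\end{theorem}
\begin{proof}
If $h'Jh=0$, then $(h/\pi^\circ)\{e^{A^\circ(t)}-1\}\in L$ for all $t\le t_1$. Proposition~\ref{prop:inf} gives $h=0$.

For consistency, choose $\underline\pi_z$ strictly between $F^\circ_z(t_1)$ and $F^\circ_z(t_2)$, and let $\Pi=\prod_z[\underline\pi_z,1]$. With probability tending to one, the set over which we minimise lies in $\Pi$ and contains a fixed neighbourhood of $\pi^\circ$. Uniformly on $\Pi$, the criterion $M_n$ converges in probability to the continuous function $M$ obtained by putting $F^\circ$ in place of $\wh F$. Clearly $M(\pi^\circ)=0$. If $M(\pi)=0$, then $-\log\{1-F^\circ(t)/\pi\}\in L$ for all $t\le t_1$. This defines a parameter equivalent to $\varphi^\circ$ on $[0,t_1]$, and Theorem~\ref{thm:main} gives $\pi=\pi^\circ$. As $\Pi$ is compact, $\wh\pi\to_p\pi^\circ$.

With probability tending to one, $\wh\pi$ is thus an interior minimiser. Since $QA^\circ=0$, the first order condition reads
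\[
\int_0^{t_1}\wh R(t)Q\{\wh A(t)-A^\circ(t)\}\,\dd t=0,
\]
where $\wh R={\rm diag}\{(e^{\wh A}-1)/\wh\pi\}\to_pR$ uniformly. A Taylor expansion gives, uniformly on $[0,t_1]$,
\begin{equation}
\wh A-A^\circ=n^{-1/2}\mathscr V_n-R(\wh\pi-\pi^\circ)+O_p(n^{-1}+\norm{\wh\pi-\pi^\circ}^2),
\label{eq:taylor}
\end{equation}
with $\mathscr V_n=\sqrt n\,e^{A^\circ}(\wh F-F^\circ)/\pi^\circ\Rightarrow\mathscr V$. Hence
\[
\{J+o_p(1)\}\sqrt n(\wh\pi-\pi^\circ)=\int_0^{t_1}R(t)Q\mathscr V_n(t)\,\dd t+o_p(1).
\]
The theorem follows from this, \eqref{eq:taylor} and the continuous mapping theorem.
\end{proof}

If the incidence is logistic in $z$, the delta method shows that $\wh\gamma=\mathbf Z^+\log\{\wh\pi/(1-\wh\pi)\}$ is also asymptotically normal at rate $\sqrt n$.

\section{Concluding remarks}
An unknown cured fraction doubles the number of covariate values that the linear hazard model requires, from $q$ to $2q$. This is a statement about all non-null parameters at once, and smaller designs may well identify particular parameters. The information comes from the linearity of the hazard alone. The estimated cure probabilities are extrapolations from that assumption, and we make no claim that the estimator of Section~\ref{sec:large} is efficient.

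For one covariate, a design is identifying exactly when it is not thin. For more covariates the condition is only sufficient. Consider seven points on two crossing lines in the plane, four on each, with the intersection among them. This design is thin. By Theorem~\ref{thm:main}, two equivalent parameters agree on a line as soon as one of them has a hazard that varies along it. For a non-null parameter this happens on at least one of the lines. If it does not happen on the other, both hazards are constant along that line, and they agree at the intersection. So the design is identifying. We leave open the classification of the thin designs that are identifying.

\appendix

\section{Proof of Lemma~\ref{lem:val}}\label{app:val}
For each subinterval, consider the ideal of those $P\in\CC[Y_1,\ldots,Y_N]$ for which $P(y(t))$ vanishes on it. The polynomial ring is Noetherian, so we can choose a subinterval whose ideal $\mathfrak p$ is maximal among these. Suppose that $P_1P_2\in\mathfrak p$ and $P_1\notin\mathfrak p$. By continuity, $P_2(y(t))$ vanishes on a smaller interval. The ideal of that interval contains $\mathfrak p$, and hence equals it. So $\mathfrak p$ is prime, and $\CC[y]=\CC[Y]/\mathfrak p$ is an integral domain.

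Next we construct the derivation. Consider the finite homogeneous linear system in $\zeta=(\zeta_1,\ldots,\zeta_N)$ made up of the equations defining $\Lambda$ and the equations
\[
\sum_{i=1}^Ny_i\frac{\partial P}{\partial Y_i}(y)\,\zeta_i=0,
\]
where $P$ runs through a finite set of generators of $\mathfrak p$. At each time $t$ the system has the non-zero solution $\dot y(t)/y(t)$. Any $N\times N$ minor of its matrix therefore vanishes at each $t$, which means that it is zero in $K$. So there is a non-zero solution $\zeta\in K^N$. The map $P\mapsto\sum_iy_i(\partial P/\partial Y_i)(y)\zeta_i$ is a derivation from $\CC[Y]$ to $K$ that annihilates $\mathfrak p$. It induces a non-zero derivation $D$ of $K$ with $Dy/y=\zeta\in\Lambda_K$. These properties persist when $D$ is multiplied by a non-zero element of $K$.

Choose a transcendence basis $p_1,\ldots,p_r$ of $K$ over $\CC$ from $\mathscr P$. In characteristic zero a derivation extends uniquely to an algebraic extension. Hence $r\ge1$, and the elements $g_j=Dp_j/p_j$ are not all zero. Embed $\CC(p_1,\ldots,p_r)$ in $\HH$ by sending $p_j$ to $x^{e_j}$, where $e_j$ is the $j$th unit vector of $\QQ^r$. A Hahn field with algebraically closed coefficient field and divisible exponent group is algebraically closed \citep{maclane1939}, so the embedding extends to $K$. Divide $D$ by a non-zero $g_j$ of least valuation, and renumber. We may then assume that $g_1=1$ and that no $g_j$ has a negative exponent. Let $g_{j,0}$ be the constant term of $g_j$, and define
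\[
\lambda(\nu)=\sum_{j=1}^r\nu_j\,{\rm Re}\,g_{j,0}.
\]
Then $\chi(p_1)=1$, which is (ii).

The maps $\theta_j\colon\sum c_\nu x^\nu\mapsto\sum\nu_jc_\nu x^\nu$ are derivations of $\HH$. The two derivations $D$ and $\sum_jg_j\theta_j$, from $K$ to $\HH$, agree on $\CC$ and on $p_1,\ldots,p_r$. They therefore agree on $K$. Write a non-zero $f\in K$ as $cx^{\nu}(1+u)$, where $\nu=v(f)$ and $u$ has only positive exponents. Then
\[
\frac{Df}{f}=\sum_{j=1}^rg_j\Big(\nu_j+\frac{\theta_ju}{1+u}\Big).
\]
This series has no negative exponent, and its constant term is $\sum_jg_{j,0}\nu_j$, whose real part is $\chi(f)$. This proves (iii). Taking real parts of the constant terms in $Dy/y\in\Lambda_K$ completes the proof of (i). \qed

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
We use the Rado--Horn theorem \citep{horn1955,rado1962}: a finite family of vectors can be partitioned into two linearly independent subfamilies if and only if the size of every subfamily is at most twice its rank.

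Let $\Ns\subset\Zs$ be maximal under inclusion among the sets with $|\Ns|\ge2\rk\Ns$. The empty set satisfies this inequality and $\Zs$ does not, so $\Es=\Zs\setminus\Ns$ is non-empty. Regard each $z\in\Es$ as the evaluation functional on $W$, the space of elements of $L$ that vanish on $\Ns$. A non-empty set $H\subset\Es$ of such functionals has rank $\rk_WH=\rk(H\cup\Ns)-\rk\Ns$. By the maximality of $\Ns$,
\[
|H|=|H\cup\Ns|-|\Ns|\le2\rk(H\cup\Ns)-1-2\rk\Ns=2\rk_WH-1 .
\]
The Rado--Horn condition therefore still holds when any one $z\in\Es$ is duplicated. The two copies must go to different parts. So $\Es=H_1\cup H_2$ with $H_1\cap H_2=\{z\}$, where the elements of $W$ can take arbitrary values on $H_1$, and also on $H_2$.

For $h\in\real^{\Es}$, consider the linear map
\[
\Psi_{h,z}\colon W\times W\to\real^{\Es}\times\real,\qquad (a,w)\mapsto(w-ha,\ a_z).
\]
It is surjective when $h$ is the indicator of $H_1$. Indeed, given a target $(f,s)$, choose $w$ with $w=f$ on $H_2\setminus\{z\}$ and $w_z=f_z+s$, and then choose $a$ with $a=w-f$ on $H_1$. Surjectivity is the non-vanishing of some minor, so it holds for a dense open set of $h$. Fix an $h$ for which it holds for every $z\in\Es$.

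For this $h$ we have $W+hW=\real^{\Es}$. Moreover, the subspace $\{a\in W: ha\in W\}$ lies in none of the hyperplanes $a_z=0$, $z\in\Es$. It therefore contains an $a$ with no zero on $\Es$. With $w=ha$,
\[
aW+wL\supset a(W+hW)=\real^{\Es}.
\]
So the equality $aW+wL=\real^{\Es}$ holds for one pair $(a,w)\in L\times W$. It is again a rank condition, and hence holds on a dense open subset of $L\times W$. This subset meets the non-empty open set on which $a$ is strictly positive and non-constant and $w\neq0$. \qed

\end{document}
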